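# Sharp Containment Bounds for Cumulative B-Splines on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative B-splines are a standard representation of rotation trajectories, and their derivatives can be computed at a cost linear in the order $k$. Euclidean B-splines have a further advantage: they stay in the convex hull of their control points. On $SO(3)$ this fails for every $k\ge3$.

We determine exactly which balls still contain the spline. A ball of radius $r<\pi$ that contains the control polygon is guaranteed to contain the spline value if and only if $\cot(r/2)$ is at least the largest eigenvalue of a tridiagonal matrix formed from the spline weights. The guarantee follows from a sharp Jensen inequality for unitary matrices of any size. For cubic splines, the critical radius is $2\arcsin\frac{46}{47}\approx156.3^\circ$ with uniform knots, and $2\arcsin\frac67\approx118.0^\circ$ in the worst case over all knots. As $k\to\infty$, these two radii decay like $\sqrt{96/(\pi k)}$ and $\sqrt{32/(\pi k)}$.

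## 1. Introduction

Trajectories often have to satisfy constraints at all times. For example, a gripper may have to remain within a given angle of a reference orientation. For a B-spline in $\mathbb R^d$, a convex constraint holds along the whole curve once it holds at the control points.

A cumulative B-spline on a Lie group is a product of exponentials. Sommer et al. [14] used this structure to obtain time derivatives, and Jacobians on $SO(3)$, with $\mathcal O(k)$ matrix operations, which makes high orders affordable. However, the product is not built from convex combinations. This raises a basic question: *if the control polygon stays within an angle $r$ of a reference orientation, does the spline do so as well?*

The answer depends on $r$ and on the spline weights, and we find the exact threshold. Our contributions, all for orders $k\ge3$, are:

- A formula for the largest radius for which containment is guaranteed, and an $\mathcal O(k)$ recurrence to test it. Above this radius, containment fails even for arbitrarily close control points.
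- A Jensen inequality for cumulative products of unitary matrices, under a sharp bound on their eigenvalue angles that does not depend on the matrix size.
- The exact critical radii of quadratic and cubic splines, and their asymptotics in $k$, both for uniform and for arbitrary knots.
- A second threshold for uniform splines of high order: control points in a ball of radius about $(48\pi^3/k)^{1/4}$ can produce every rotation.

## 2. Related Work

We first review the curves under study and then the known containment results.

**Cumulative B-splines.** The construction is due to Kim, Kim and Shin [10]. We use the formulation of [14], and refer to [15] for applications in state estimation. Müller [11] studies limits on exact curve reconstruction by product-of-exponentials splines. Xie et al. [16] generate robot motions with cumulative splines, and name constraints on the control poses as a direction for future work.

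**Containment.** The Euclidean convex hull property is a basic tool in trajectory planning [8, 13]. On manifolds, convex hull properties are known for suitably localized control points under two other constructions: weighted Riemannian means [1, 5] and repeated geodesic interpolation [12]. Those arguments do not apply to the cumulative product.

A product of rotations can be enclosed factor by factor, as in the work of Farouki et al. [9] on products of quaternion sets. Such enclosures add up radii. Applied to the increments of a spline, they enlarge the ball of the control points. We know of no earlier criterion for a cumulative spline to remain in the same ball.

Our proof uses the classical link between positive tridiagonal forms and discrete Riccati equations [2]. The asymptotics use the simplex representation of B-splines [7] and facts about log-concave densities [4, 6].

## 3. Lie Group Foundations

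### 3.1. Notation

The distance $d(R,Y)\in[0,\pi]$ of two rotations is the rotation angle of $Y^{-1}R$. The closed ball with center $Y$ and radius $r$ is $\mathcal B(Y,r)$. The map $\operatorname{Exp}\colon\mathbb R^3\to SO(3)$ takes rotation vectors to rotations, and $\operatorname{Log}$ is its principal inverse.

For a complex $N\times N$ matrix $A$, we write
$$h(A)=\tfrac1N\operatorname{Re}\operatorname{tr}A,\qquad \|A\|^2=h(A^*A).$$
For unitary $X,Y$ we have $\|X-Y\|^2=2-2h(Y^{-1}X)$. The Cauchy–Schwarz inequality gives $h(AX)\le\|A\|$.

**Definition 3.1.** For unitary $X$, the *angle* $\angle X\in[0,\pi]$ is the largest absolute argument of an eigenvalue. If $\angle X<\pi$, then $X^\lambda$ denotes the principal power.

If $\angle X\le\theta<\pi/2$, then $\operatorname{Re}\mathbf v^*X\mathbf v\ge\cos\theta$ for all unit vectors $\mathbf v$. Hence $\angle P,\angle Q<\pi/2$ implies that $P+Q$ is invertible, so $(P^{-1}Q)^\lambda$ is defined.

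### 3.2. Lifting to quaternions

The unit quaternions $S^3=SU(2)$ cover $SO(3)$, and the covering doubles lengths. On $S^3$, $h(q)$ is the real part of $q$, and $\angle q$ is its spherical distance from $1$.

We always assume that consecutive control rotations are at distance less than $\pi$. The *control polygon* joins them by shortest geodesics.

For $r<\pi$, the preimage of $\mathcal B(\mathbb 1,r)$ consists of the two disjoint convex caps $\pm\{\angle q\le r/2\}$. Control polygons in this ball therefore correspond to sequences in the cap $\{\angle q\le r/2\}$ whose consecutive distances are less than $\pi/2$. Principal powers of the increments are compatible with this lift. If $r\le\pi/2$, a ball contains the control polygon as soon as it contains the control points.

## 4. B-Spline Foundations

### 4.1. Cumulative form

Let $k=n+1\ge3$, and let $(t_i)$ be a nondecreasing knot sequence. Fix a time $t$ in the interior of a knot interval, indexed as $(t_0,t_1)$. The containment statements extend to the ends of the interval by continuity.

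The $k$ B-splines that do not vanish at $t$ have values $b_0,\dots,b_n>0$ with sum $1$. Their cumulative weights are $\lambda_j=\sum_{i\ge j}b_i$.

**Definition 4.1.** The *cumulative value* of control points $X_0,\dots,X_n$ is
$$X=X_0\,(X_0^{-1}X_1)^{\lambda_1}(X_1^{-1}X_2)^{\lambda_2}\cdots(X_{n-1}^{-1}X_n)^{\lambda_n}.\tag{1}$$
On $SO(3)$ we write $R,R_j$ for $X,X_j$. A subset of $SO(3)$ is *invariant* for $b=(b_0,\dots,b_n)$ if it contains $R$ whenever it contains the control polygon.

Formula (1) commutes with left multiplication and with conjugation.

### 4.2. Probabilistic representation

For $1\le j\le n$, the time derivative of $\lambda_j$ is the B-spline with knots $t_{j-n},\dots,t_j$, normalized to integral one. By Curry and Schoenberg [7], this is the density of a uniformly distributed convex combination of these knots. With independent standard exponential variables $E_i$, it follows that
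$$\lambda_j=\mathbb P\Big(\sum_{i=j-n}^{j}(t-t_i)E_i>0\Big).\tag{2}$$
*Uniform* knots are $t_i=i$. *Bézier* knots are $t_i=0$ for $i\le0$ and $t_i=1$ for $i\ge1$.

## 5. Containment for Cumulative B-Splines

In this section, $b$ is any vector of $n+1\ge3$ positive weights with sum $1$. For $1\le j\le n$, put
$$L_j=\frac{\lambda_j}{1-\lambda_j},\qquad L_{n+1}=0,\qquad \Delta_j=L_j-L_{j+1}>0 .$$

**Definition 5.1.** Let $J$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and
$$J_{j-1,j}=\frac{L_j}{\sqrt{\Delta_{j-1}\Delta_j}},\qquad j=2,\dots,n.$$
Let $\kappa>0$ be its largest eigenvalue. The *critical radius* is
$$r(b)=2\operatorname{arccot}\kappa\in(0,\pi).$$

Our main result is the following.

**Theorem 5.2.** *For $0<r<\pi$, the following statements are equivalent.*

*(a) $r\le r(b)$.*

*(b) For every $N$ and all $Y,X_0,\dots,X_n\in U(N)$ with $\angle(Y^{-1}X_j)\le r/2$,*
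$$\|X-Y\|^2\le\sum_{j=0}^n b_j\|X_j-Y\|^2.\tag{3}$$

*(c) The balls of radius $r$ in $SO(3)$ are invariant for $b$.*

To see that (b) implies (c), lift a control polygon in $\mathcal B(Y,r)$ as in Section 3.2. Then (3) gives
$$\cos\frac{d(R,Y)}2\ \ge\ \sum_{j=0}^n b_j\cos\frac{d(R_j,Y)}2\ \ge\ \cos\frac r2 .\tag{4}$$
The middle term is an ordinary scalar B-spline. Thus (4) also bounds the angle at each time, using only the angles of the control points.

We prove (a)$\Rightarrow$(b) in Section 5.1 and (c)$\Rightarrow$(a) in Section 5.2.

### 5.1. The Jensen inequality

We first replace the eigenvalue condition by a recurrence with $\mathcal O(k)$ scalar operations.

**Theorem 5.3.** *Let $0<r<\pi$ and $\tau=\tan(r/2)$. Then $r<r(b)$ if and only if the recurrence*
$$z_1=L_1,\qquad z_j=L_j-\frac{\tau^2L_j^2}{z_{j-1}-L_j}\tag{5}$$
*satisfies $z_j>L_{j+1}$ for $j=1,\dots,n$.*

*Proof.* The condition $r<r(b)$ says that $\mathbb 1-\tau J$ is positive definite. This matrix is congruent to the tridiagonal matrix with diagonal entries $\Delta_j$ and $(j-1,j)$ entries $-\tau L_j$. Its elimination pivots are $\pi_1=\Delta_1$ and $\pi_j=\Delta_j-\tau^2L_j^2/\pi_{j-1}$. By induction, $\pi_j=z_j-L_{j+1}$. $\square$

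The next result handles one factor of (1). In sums with matrices, scalars stand for multiples of the identity.

**Theorem 5.4.** *Let $0<\theta<\pi/2$, $c=\cos\theta$, $0<\lambda<1$ and $L=\lambda/(1-\lambda)$. Suppose that $0\le m<m'$ satisfy*
$$c(m+m')=Lmm'+1/L.\tag{6}$$
*Let $P,Q$ be unitary with $\angle P,\angle Q\le\theta$, and set*
$$W=(m'+Q)-(m+P)(P^{-1}Q)^\lambda .$$
*Then*
$$\|W\|\le m'-m+(1-\lambda)\big(h(Q)-h(P)\big).\tag{7}$$

*Proof.* Put $\delta=m'-m$. Let $\mathbf v$ be a unit eigenvector of $P^{-1}Q$ with eigenvalue $e^{i\alpha}$, where $|\alpha|<\pi$. Define
$$\varphi(x)=\operatorname{Re}\big(e^{ix\alpha}\,\mathbf v^*P\mathbf v\big).$$
Both $\varphi(0)=\operatorname{Re}\mathbf v^*P\mathbf v$ and $\varphi(1)=\operatorname{Re}\mathbf v^*Q\mathbf v$ are at least $c$. We claim that
$$|W\mathbf v|^2\le\delta^2+2\delta(1-\lambda)\big(\varphi(1)-\varphi(0)\big).\tag{8}$$

For $\alpha=0$ we have $W\mathbf v=\delta\mathbf v$, and (8) holds. Otherwise, put
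$$a=|\alpha|,\qquad s_1=\sin\frac{\lambda a}2,\qquad s_2=\sin\frac{(1-\lambda)a}2 .$$
From $W\mathbf v=(m'-me^{i\lambda\alpha})\mathbf v+(e^{i\alpha}-e^{i\lambda\alpha})P\mathbf v$ we obtain
$$\begin{aligned}|W\mathbf v|^2={}&\delta^2+4mm's_1^2+4s_2^2\\&+2m'\big(\varphi(1)-\varphi(\lambda)\big)-2m\big(\varphi(1-\lambda)-\varphi(0)\big).\end{aligned}\tag{9}$$

Since $\varphi$ is a sinusoid of frequency $a$,
$$\varphi(\lambda)=A\varphi(0)+B\varphi(1),\qquad \varphi(1-\lambda)=B\varphi(0)+A\varphi(1),$$
where $A=\sin((1-\lambda)a)/\sin a$ and $B=\sin(\lambda a)/\sin a$. Concavity of the sine gives $A\ge1-\lambda$ and $B\ge\lambda$. The total excess is
$$\eta:=A+B-1=\frac{2s_1s_2}{\cos(a/2)}.$$
Using $\varphi(0),\varphi(1)\ge c$, we find
$$\begin{aligned}\varphi(1)-\varphi(\lambda)&\le(1-\lambda)\big(\varphi(1)-\varphi(0)\big)-c\eta,\\ \varphi(1-\lambda)-\varphi(0)&\ge(1-\lambda)\big(\varphi(1)-\varphi(0)\big)+c\eta.\end{aligned}\tag{10}$$

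Next,
$$s_1\cos\tfrac a2\le\lambda\tfrac a2\cos\tfrac a2\le\lambda\sin\tfrac a2\le Ls_2,$$
so $2s_1^2\le L\eta$. Exchanging $\lambda$ and $1-\lambda$ gives $2s_2^2\le\eta/L$. By (6),
$$4mm's_1^2+4s_2^2\le2c\eta(m+m').$$
Inserting this and (10) into (9) cancels the terms with $\eta$ and proves (8).

Averaging (8) over an orthonormal eigenbasis of $P^{-1}Q$ gives
$$\|W\|^2\le\delta^2+2\delta(1-\lambda)\big(h(Q)-h(P)\big).$$
Now (7) follows from $2\delta\|W\|\le\delta^2+\|W\|^2$. $\square$

The recurrence (5) supplies the parameters needed to chain these estimates.

*Proof of (a)$\Rightarrow$(b).* We may assume $Y=\mathbb 1$, so that (3) reads $h(X)\ge\sum_jb_jh(X_j)$.

First let $r<r(b)$, and put $c=\cos(r/2)$. Theorem 5.3 gives $z_{j-1}>L_j>z_j>0$ for $j\ge2$. Hence the numbers
$$m_0=0,\qquad m_j=\frac1{cz_j}\quad(1\le j\le n)$$
are strictly increasing. Since $1+\tau^2=c^{-2}$, the recurrence can be written as
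$$L_j(z_{j-1}+z_j)=z_{j-1}z_j+L_j^2/c^2 .$$
Division by $L_jz_{j-1}z_j$ gives (6) for $(m,m',L)=(m_{j-1},m_j,L_j)$. For $j=1$, (6) follows from $z_1=L_1$.

Let $F_j$ be the product of the last $n-j$ factors of (1), and define
$$\Pi_j=h\big((m_j+X_j)F_j\big)-m_j .$$
Then $\Pi_0=h(X)$ and $\Pi_n=h(X_n)$. Let $W_j$ be the matrix of Theorem 5.4 for $P=X_{j-1}$, $Q=X_j$ and the parameters above. Since $h(W_jF_j)\le\|W_j\|$,
$$\begin{aligned}\Pi_{j-1}-\Pi_j&=m_j-m_{j-1}-h(W_jF_j)\\&\ge(1-\lambda_j)\big(h(X_{j-1})-h(X_j)\big).\end{aligned}$$
Summation over $j$ yields $h(X)\ge\sum_jb_jh(X_j)$.

For $r=r(b)$, apply this to the control points $X_j^s$ with $0<s<1$, and let $s\to1$. $\square$

### 5.2. Sharpness

The converse follows from a curvature condition that applies to more sets than balls. By a *smooth convex body* we mean a compact, geodesically convex subset of an open hemisphere of $S^3$, with nonempty interior and $C^2$ boundary. We write $K$ for the product of the two principal curvatures of the boundary.

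**Theorem 5.5.** *Let $\Omega$ be a smooth convex body with $K<\kappa^2$ at some boundary point. Then there are control points on $\partial\Omega$, arbitrarily close to that point, whose cumulative value lies outside $\Omega$.*

*Proof.* Translate the point to $1$, and use the normal coordinates $x\mapsto\exp x$ on the pure quaternions. In suitable positively oriented orthonormal coordinates $x=(p,\zeta)\in\mathbb R^2\times\mathbb R$, the body is locally given by
$$\zeta\ge f(p)=\tfrac12S(p)+o(|p|^2).$$
Here $S$ is a positive semidefinite quadratic form with determinant $K$. We take the control points $\exp x_j$ with $x_j=(\varepsilon p_j,f(\varepsilon p_j))$, and choose the $p_j$ below.

The Baker–Campbell–Hausdorff formula, with $[x,x']=2x\times x'$, gives
$$\log(e^{-x_{j-1}}e^{x_j})=x_j-x_{j-1}-x_{j-1}\times x_j+\mathcal O(\varepsilon^3).$$
A second application, to (1), gives
$$\log X=\sum_jb_jx_j-\sum_{1\le i<j\le n}(1-\lambda_i)\lambda_j\,(x_i-x_{i-1})\times(x_j-x_{j-1})+\mathcal O(\varepsilon^3).$$
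Put $e_j=p_j-p_{j-1}$ and $\bar p=\sum_jb_jp_j$. At the point $\log X$, the quantity $\zeta-f(p)$ equals $\frac12\varepsilon^2H+o(\varepsilon^2)$, where
$$H=\sum_jb_jS(p_j)-S(\bar p)-2\sum_{i<j}(1-\lambda_i)\lambda_j\det(e_i,e_j).$$
It suffices to make $H$ negative.

Let $I$ be a random index with distribution $b$. Then $p_I=p_0+\sum_j1_{\{I\ge j\}}e_j$, and the indicators have covariance $(1-\lambda_i)\lambda_j$ for $i\le j$. The first two terms of $H$ therefore equal
$$\sum_j\lambda_j(1-\lambda_j)S(e_j)+2\sum_{i<j}(1-\lambda_i)\lambda_jS(e_i,e_j).$$
Substitute $y_j=\sum_{i\le j}(1-\lambda_i)e_i$, with $y_0=0$. The last expression becomes $\sum_jL_j\big(S(y_j)-S(y_{j-1})\big)$, and thus
$$H=\sum_{j=1}^n\Delta_jS(y_j)-2\sum_{j=2}^nL_j\det(y_{j-1},y_j).$$

The vectors $y_1,\dots,y_n$ can be prescribed freely. Since $\det S<\kappa^2$, there are $\kappa'<\kappa$ and $M\in SL_2(\mathbb R)$ with $S(Mp)\le\kappa'|p|^2$ for all $p$. Let $\mathbf v$ be a real unit eigenvector of $J$ for $\kappa$, and choose
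$$y_j=\frac{v_j}{\sqrt{\Delta_j}}\,M\begin{pmatrix}\cos(j\pi/2)\\ \sin(j\pi/2)\end{pmatrix}.$$
Then $H\le\kappa'-\mathbf v^\top J\mathbf v=\kappa'-\kappa<0$. $\square$

For small $\varepsilon$ the value also avoids $-\Omega$, so the example descends to $SO(3)$.

*Proof of (c)$\Rightarrow$(a).* If $r>r(b)$, a cap of radius $r/2$ has $K=\cot^2(r/2)<\kappa^2$. By Theorem 5.5, its image in $SO(3)$ is not invariant. $\square$

These caps are convex. Hence the convex hull property fails for every $b$, even for arbitrarily close control points.

### 5.3. Two consequences

By Theorem 5.2, the value lies in the intersection of all balls of radius $r(b)$ that contain the control polygon. This is the analogue of the spindle convex hull of [3]. The Jensen inequality also bounds the distance to the ordinary convex hull, which contains the normalized linear blend $\hat q$ below.

**Corollary 5.6.** *Let $q_0,\dots,q_n\in S^3$, let $\bar q=\sum_jb_jq_j\ne0$, and put $\hat q=\bar q/|\bar q|$. Suppose that all $q_j$ are within spherical distance $\rho<r(b)/2$ of $\hat q$. Then the spherical distance $\delta$ of the cumulative value from $\hat q$ satisfies*
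$$\delta\le(1-|\bar q|)\cot\big(r(b)/2-\rho\big).$$

*Proof.* Put $\beta=r(b)/2-\rho$. By (3), $\langle X,Y\rangle\ge\langle\bar q,Y\rangle$ for all $Y\in S^3$ within distance $\beta$ of $\hat q$. The choice $Y=\hat q$ gives $\cos\delta\ge|\bar q|\ge\cos\rho$, so $\beta+\delta<\pi/2$. Now take $Y$ at distance $\beta$ from $\hat q$, in the direction opposite to $X$. This gives
$$|\bar q|\cos\beta\le\cos(\beta+\delta)\le\cos\beta-\delta\sin\beta.\qquad\square$$

Changing the shape of the ball cannot increase the volume of an invariant smooth convex body.

**Corollary 5.7.** *Among smooth convex bodies whose image in $SO(3)$ is invariant for $b$, the cap of radius $r(b)/2$ has the largest volume.*

*Proof.* By Theorem 5.5, such a body has $K\ge\kappa^2$. Its boundary has intrinsic curvature $1+K$. By the Gauss–Bonnet theorem, the boundary area is at most
$$\frac{4\pi}{1+\kappa^2}=4\pi\sin^2\frac{r(b)}2,$$
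which is the boundary area of the cap. The isoperimetric inequality on $S^3$ gives the claim. $\square$

## 6. Critical Radii of Concrete Splines

We now return to B-spline weights.

**Definition 6.1.** Let $r_k$ be the infimum of $r(b)$ over all times, for uniform knots and order $k$. Let $r_k^*$ be the infimum over all times and all knot sequences.

By Theorem 5.2, a ball of radius $r<\pi$ contains every uniform spline of order $k$ whose control polygon it contains if and only if $r\le r_k$. The same holds for arbitrary knots with $r_k^*$.

It is convenient to use the ratios
$$w_j=\frac{L_{j+1}}{\Delta_j}=\frac{\lambda_{j+1}(1-\lambda_j)}{b_j},\qquad\text{for which}\qquad J_{j-1,j}^2=w_{j-1}(1+w_j).\tag{11}$$
Note that $w_n=0$.

### 6.1. Quadratic and cubic splines

**Theorem 6.2.** *The critical radii for $k=3$ and $k=4$ are as follows.*

| Order | Uniform knots, $r_k$ | Arbitrary knots, $r_k^*$ |
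|---|---|---|
| $k=3$ | $2\arccos\frac17\approx163.6^\circ$ | $2\arccos\frac13\approx141.1^\circ$ |
| $k=4$ | $2\arcsin\frac{46}{47}\approx156.3^\circ$ | $2\arcsin\frac67\approx118.0^\circ$ |

*Each value is attained at the midpoint of a knot interval. The values $r_k^*$ are attained for Bézier knots.*

*Proof.* Put $u=(t-t_0)/(t_1-t_0)$ and $v=u(1-u)\le\frac14$.

For $k=3$, we have $\kappa^2=w_1=b_0b_2/b_1$. Uniform knots give $\kappa^2=v^2/(2+4v)\le\frac1{48}$. For arbitrary knots, (2) gives $b_2\le u^2$ and $b_0\le(1-u)^2$. Hence $b_1\ge2v$ and $\kappa^2\le v/2\le\frac18$. Equality holds in the stated cases.

For $k=4$, we have $\kappa^2=w_1(1+w_2)+w_2$, so
$$\sin^2\frac{r(b)}2=\frac1{1+\kappa^2}=\Big(1-\frac{L_2}{L_1}\Big)\Big(1-\frac{L_3}{L_2}\Big)=\frac{b_1b_2}{\lambda_1(1-\lambda_3)\lambda_2(1-\lambda_2)}.\tag{12}$$
The uniform weights are
$$\lambda_1=1-\tfrac16(1-u)^3,\qquad \lambda_2=\tfrac16(1+3u+3u^2-2u^3),\qquad \lambda_3=\tfrac16u^3 .$$
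They satisfy
$$\begin{aligned}36\,b_1b_2&=4+12v+18v^2+9v^3=:g(v),\\36\,\lambda_1(1-\lambda_3)&=30+18v+v^3,\\36\,\lambda_2(1-\lambda_2)&=5+12v+15v^2+4v^3 .\end{aligned}$$
Therefore
$$\kappa^2=\frac1{24}+\frac{v^2}{72\,g(v)}\,\big(-18+115v+168v^2+30v^3+8v^4\big).$$
Both $v^2/g(v)$ and the bracket increase on $(0,\frac14]$, and the bracket is positive at $v=\frac14$. The maximum is thus attained at $v=\frac14$, where $\kappa^2=\frac{93}{2116}$. This gives $\sin(r_4/2)=\frac{46}{47}$.

For Bézier knots, (12) equals $9/\big((3+v^2)(3+4v)\big)$, with minimum $\frac{36}{49}$ at $v=\frac14$. Appendix A.1 shows that no other knots give a smaller value. $\square$

All four radii exceed $90^\circ$. For quadratic and cubic splines with any knots, every ball of radius at most $90^\circ$ that contains the control points therefore contains the curve.

### 6.2. High orders

Every order has a positive critical radius that is independent of the knots, but this radius tends to zero with $k$.

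**Theorem 6.3.** *For all $k\ge3$,*
$$r_k\ge r_k^*\ge2\arcsin\frac1{1+\sqrt{12(k-1)}} .$$
*As $k\to\infty$,*
$$r_k\sim\sqrt{\frac{96}{\pi k}},\qquad r_k^*\sim\sqrt{\frac{32}{\pi k}} .$$

The examples of Theorem 5.5 leave the ball only slightly. At high order, the excursions can be as large as the group itself.

**Theorem 6.4.** *Let $C_0=(48\pi^3)^{1/4}$ and fix $C>0$. Consider all uniform splines of order $k$ with control points in $\mathcal B(\mathbb 1,Ck^{-1/4})$. For all sufficiently large $k$, the following hold.*

- *If $C>C_0$, every rotation is a value of such a spline.*
- *If $C<C_0$, no rotation by $\pi$ is a value of such a spline.*

Both theorems are proved in the Appendix.

## 7. Conclusions

Cumulative B-splines of order $k\ge3$ on $SO(3)$ can leave the convex hull of their control points. They do stay in every ball that contains the control polygon, up to a critical radius given by one tridiagonal eigenvalue. For quadratic and cubic splines this radius is large, so angular bounds of up to $90^\circ$ can be imposed on the control points with no safety margin. At high order it decays like $k^{-1/2}$.

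The results also apply to the orientation part of split and $SE(3)$ pose splines. We make no claim about the translation part of an $SE(3)$ spline. For general unitary matrices, (3) bounds the Frobenius distance, and we leave open whether operator-norm balls are preserved up to the same angle.

## Appendix

### A.1. Proof of Theorem 6.2 (cubic splines with arbitrary knots)

Define $s\in(0,1)$ by $\lambda_2=3s^2-2s^3$, which is the Bézier value of $\lambda_2$ at time $s$. We show that
$$\lambda_3\le s^3,\qquad\lambda_1\ge1-(1-s)^3.\tag{13}$$
The expression (12) increases with $\lambda_1$ and decreases with $\lambda_3$. Hence (13) implies that it is at least its Bézier value at $s$, as required.

Rescale time so that $t-t_0=1$. Put $\alpha=1/(t_1-t_0)$ and $\beta=1/(t_2-t_0)$, so that $0<\beta\le\alpha<1$. Let $Z=(t_1-t)E_1+(t_2-t)E_2$. By (2),
$$\lambda_3=\prod_{i=1}^3\frac1{t_i-t_0}\le\alpha\beta^2=:\gamma^3$$
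and
$$\lambda_2\ge\mathbb P(E_{-1}+E_0>Z)=\mathbb E\big[(1+Z)e^{-Z}\big]=\alpha\beta(3-\alpha-\beta).$$

The last expression is $\gamma^3\psi(\beta)$, where $\psi(z)=3/z-\gamma^3/z^3-1$. For $z\ge\beta$ we have $\gamma^3/z^2\le\alpha<1$, and so
$$\psi'(z)=\frac3{z^2}\Big(\frac{\gamma^3}{z^2}-1\Big)<0 .$$
Since $\gamma\ge\beta$, we obtain $\lambda_2\ge\gamma^3\psi(\gamma)=3\gamma^2-2\gamma^3$. Thus $\gamma\le s$, which proves the first part of (13).

Reflecting the knots and $t$ replaces $\lambda_j$ by $1-\lambda_{4-j}$ and $s$ by $1-s$. This proves the second part. $\square$

### A.2. Proof of Theorem 6.3 (dependence on the order)

We use the following facts about log-concave densities $f$ on $\mathbb R$, with distribution function $F$ and standard deviation $\sigma$.

1. Convolution preserves log-concavity. The ratio $(1-F)/f$ is nonincreasing, and $F/f$ is nondecreasing.
2. $f\ge\min(F,1-F)/(\sqrt3\,\sigma)$ [4, Prop. 4.1].
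3. Log-concave densities that converge in distribution to a continuous density converge uniformly [6, Prop. 2].

**A formula for $w_j$.** Fix $1\le j\le n-1$ and rescale time so that $t_{j+1}-t_{j-n}=1$. Put $c_i=t-t_i$, $x=c_{j-n}$ and $y=-c_{j+1}$. Then $x+y=1$, and $-y\le c_i\le x$ for $j-n\le i\le j+1$. The variable
$$T=\sum_{i=j-n}^{j+1}c_iE_i$$
has a positive, continuous, log-concave density $f$. Its mean is $\mu=\sum c_i$ and its variance is $\sigma^2=\sum c_i^2$. At most $n$ coefficients have each sign, so $\sigma^2\le n(x^2+y^2)\le n$.

Suppose that $T=U+cE$, where $E$ is standard exponential and independent of $U$, and $U$ has a continuous distribution. Differentiating the convolution gives $\mathbb P(U>0)=\mathbb P(T>0)-cf(0)$. We apply this to the last and to the first term of $T$. With $p=\mathbb P(T>0)$, formula (2) yields
$$\lambda_j=p+yf(0),\qquad\lambda_{j+1}=p-xf(0),\qquad b_j=f(0).\tag{14}$$

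Let $\tilde f$ and $\tilde F$ be the density and distribution function of $(T-\mu)/\sigma$. Put $\Psi=\tilde F(1-\tilde F)/\tilde f$ and $\xi=-\mu/\sigma$. By (11) and (14),
$$w_j\le\frac{p(1-p)}{f(0)}=\sigma\,\Psi(\xi).\tag{15}$$

**The bound for all $k$.** Fact 2 gives $\Psi\le\sqrt3$, so $w:=\max_jw_j\le\sqrt{3n}$. Bounding $\kappa$ by the largest row sum of $J$ gives
$$\kappa\le2\sqrt{w(1+w)}.\tag{16}$$
Hence $\sin(r(b)/2)=(1+\kappa^2)^{-1/2}\ge1/(1+2w)$, which is the stated bound.

**Asymptotic upper bound on $\kappa$.** Take any sequence of knots, times and indices $j$ with $n\to\infty$, along which $w_j/\sqrt n$ stays bounded away from zero. By (15), $\sigma\to\infty$. Since $|c_i|\le1$, Lyapunov's central limit theorem applies. By Fact 3, $\tilde f$ converges uniformly to the standard normal density $\phi$, and $\tilde F$ converges uniformly to its distribution function $\Phi$.

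We claim that $\xi$ stays bounded. For each $a>0$, Fact 1 gives
$$\limsup_{n\to\infty}\ \sup_{|s|\ge a}\Psi(s)\le\frac{1-\Phi(a)}{\phi(a)}\le\frac1a .$$
Along a subsequence with $|\xi|\to\infty$, we would therefore have $w_j/\sqrt n\le\Psi(\xi)\to0$, a contradiction.

A centered square has at least the Gaussian measure of its inscribed disc. This gives $(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$, or equivalently $\Phi(1-\Phi)/\phi\le\sqrt{\pi/8}$. Therefore
$$w_j\le\big(\sqrt{\pi/8}+o(1)\big)\,\sigma .\tag{17}$$

It remains to estimate $\sigma$. For arbitrary knots, summing $(x-c_i)(c_i+y)\ge0$ gives
$$\sigma^2\le(n+2)xy+(x-y)\mu\le\tfrac14(n+2)+|\xi|\sigma ,$$
so $\sigma^2\le(1+o(1))\,n/4$. For uniform knots, the $c_i$ form an arithmetic progression with step $1/(n+1)$. Hence
$$\sigma^2=\frac{(n+2)(n+3)}{12(n+1)}+\frac{\mu^2}{n+2},\tag{18}$$
and $\mu^2=\xi^2\sigma^2$ implies $\sigma^2\sim n/12$.

The sequence was arbitrary. By (16) and (17), the supremum of $\kappa$ is therefore at most $(1+o(1))\sqrt{\pi n/24}$ for uniform knots, and at most $(1+o(1))\sqrt{\pi n/8}$ for arbitrary knots.

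**Asymptotic lower bound on $\kappa$.** Take uniform or Bézier knots and $t=\frac12$. Fix an integer $l\ge2$, and consider the indices with $|j-n/2|\le l$. For these, $\mu=\mathcal O(l)$. We have $\sigma^2\sim n/12$ for uniform knots by (18), and $\sigma^2=(n+2)/4$ for Bézier knots.

In both cases $\xi\to0$, so $p\to\frac12$ and $f(0)\sim1/(\sigma\sqrt{2\pi})$. By (11) and (14), $w_j\sim\sqrt{\pi/8}\,\sigma$. The Rayleigh quotient of $J$ at a vector that is constant on $l$ consecutive such indices, and zero elsewhere, gives
$$\kappa\ge\big(2(1-1/l)+o(1)\big)\sqrt{\pi/8}\;\sigma .$$
Since $l$ is arbitrary, this matches the upper bounds. The theorem follows from $2\operatorname{arccot}\kappa\sim2/\kappa$. $\square$

### A.3. Proof of Theorem 6.4 (reaching every rotation)

Write $R_j=\operatorname{Exp}(x_j)$ with $|x_j|\le\rho=Ck^{-1/4}$. Then (1) factors as
$$R=R_0^{b_0}\,G_1\,R_1^{b_1}\,G_2\cdots G_n\,R_n^{b_n},\qquad G_j=R_{j-1}^{\lambda_j}(R_{j-1}^{-1}R_j)^{\lambda_j}R_j^{-\lambda_j}.$$
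The Baker–Campbell–Hausdorff formula gives
$$\operatorname{Log}G_j=-\tfrac12\lambda_j(1-\lambda_j)\,x_{j-1}\times x_j+\mathcal O\big(\lambda_j(1-\lambda_j)\rho^3\big).$$
The remainder has the factor $\lambda_j(1-\lambda_j)$ because it is analytic in $(\lambda_j,x_{j-1},x_j)$ and vanishes identically for $\lambda_j\in\{0,1\}$.

Put $\Lambda=\sum_j\lambda_j(1-\lambda_j)$. Since $d$ is bi-invariant, $R$ is within distance $\rho+\mathcal O(\Lambda\rho^3)$ of
$$R'=\prod_{j=1}^n\operatorname{Exp}\big(-\tfrac12\lambda_j(1-\lambda_j)\,x_{j-1}\times x_j\big).$$

For uniform knots, $\lambda_j=\mathbb P(I\ge j)$, where $I=\lfloor t+U_1+\dots+U_n\rfloor$ and the $U_i$ are independent and uniform on $[0,1]$. With an independent copy $I'$ of $I$, we have $\Lambda=\mathbb E(I-I')_+$. The difference $I-I'$ is within $1$ of a centered sum of $n$ independent, identically distributed variables of variance $\frac16$. The central limit theorem, with uniform integrability from the second moments, gives
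$$\Lambda\sim\sqrt{\frac k{12\pi}}$$
uniformly in $t\in[0,1]$. Hence $d(R,R')\to0$ uniformly, and
$$\tfrac12\Lambda\rho^2\to\pi\,(C/C_0)^2 .$$
The angle of $R'$ is at most $\frac12\Lambda\rho^2$. This proves the claim for $C<C_0$.

For $C>C_0$, choose
$$x_j=s\rho\,\big(\cos(j\pi/2),\ \sin(j\pi/2),\ 0\big),\qquad 0\le s\le1 .$$
Then $R'$ is the rotation about a fixed axis by the angle $\frac12s^2\Lambda\rho^2$. For large $k$, this angle passes $\pi$ by a fixed margin as $s$ increases. The continuous quaternion lifts of $R$ and $R'$ that start at $1$ remain uniformly close. The real part of the lift of $R$ therefore starts at $1$ and becomes negative, so $R$ attains every rotation angle in $[0,\pi]$. Conjugating all control points preserves the ball and produces every axis. $\square$
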